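# Three Prediction Errors: A Short Proof of Efficiency for the Split-Sample Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ratkovic (2019) states that a split-sample regression with machine-learned controls is semiparametrically efficient, meaning that it agrees to first order with the regression that knows the true controls. We give a short proof. The coefficient is a fixed function of three held-out mean squared errors, and one Chebyshev bound handles all three. The statement needs a correction: the original argument treats the fitting errors as uncorrelated with the true residuals, which its hypotheses do not imply, and we give a counterexample to the proposition as printed. Under the original hypotheses our proof yields a necessary and sufficient condition, so it covers every case in which the conclusion is true.

**Key Words:** partially linear regression, sample splitting, polarization, semiparametric efficiency

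## 1 Introduction

A common way to adjust for covariates is to predict the outcome and the treatment on one part of the data, then regress residual on residual in another. The main result of Ratkovic (2019, Proposition 1) is that learning the predictions has no first-order effect on this regression, provided their errors are uniformly of smaller order than $n^{-1/4}$.¹ His proof expands the numerator into nine terms and treats the denominator separately.

We make two contributions. First, we reduce the result to a fact about predicting a single variable. The complete argument, in Appendix B, uses only Chebyshev's inequality, the law of large numbers, and the central limit theorem.

Second, we determine exactly when the result holds. It cannot be proved as printed, because it can fail when the learned controls depend on the treatment. We compute the one term that obstructs it. That term is zero under the premise on which the original proof relies, and the conclusion holds if and only if the term is $o_p(n^{-1/2})$.

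¹ A revised version appeared as Ratkovic (2023). All numbering and comments here refer to the 2019 manuscript.

## 2 Proof Principles

We rely on two principles. The first is *polarization*. Since $4ab=(a+b)^2-(a-b)^2$, the slope of the outcome residuals on the treatment residuals is

$$
\widehat\theta=\frac{\widehat L(Y+T)-\widehat L(Y-T)}{4\,\widehat L(T)}. \tag{1}
$$

Here $\widehat L(Z)$ is the held-out mean squared error in predicting $Z$, and $Y\pm T$ is predicted by $\widehat Y\pm\widehat T$. Recovering a covariance from two variances is an old device, familiar in statistics from Gnanadesikan and Kettenring (1972).

The second is that *squared error is flat at its minimum*. Moving the best predictor by $o(n^{-1/4})$ changes its risk by $o(n^{-1/2})$. Williamson et al. (2023) use this to show that plug-in measures of predictiveness need no debiasing. Through (1), the regression coefficient inherits the same insensitivity.

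## 3 Overview and Existing Work

Regressing residuals on residuals in a semiparametric model goes back to Robinson (1988), and the use of sample splitting to Bickel (1982) and Schick (1986). The modern treatment is Chernozhukov et al. (2018). Newey and Robins (2018) use three splits to obtain smaller remainders. Our one probabilistic step, conditioning on the training data and bounding a variance, comes from this literature.

The shortest earlier arguments we know take two forms. The first multiplies out the two estimated residuals, leaving an oracle term and three remainders. Two are handled by variance bounds and the third by Cauchy–Schwarz, after which the denominator needs its own argument. Chernozhukov et al. (2018) sketch this approach, and Shah and Peters (2020, Section 3.1) give a compact version for the numerator. The second form separates a score into an oracle average, an empirical-process term, and a bias term (Kennedy, 2022; Aradillas Fernández et al., 2026). Applying it here requires the same product expansion to bound the last two terms.

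Our argument expands one square. It involves one residual, one fitting error, and one cross term, and it serves the numerator and denominator alike. The saving over the nine-term proof is large. Over the arguments just described, which are already short, it consists in removing the product of two fitting errors and the separate analysis of the denominator. Those arguments also allow the two error rates to be traded against each other, which is not part of the proposition studied here.

## 4 Efficiency in the Partially Linear Causal Effect Model

Ratkovic's model for an outcome $Y$, a treatment $T$, and covariates $X$ is

$$
Y=\mu_Y+\theta T+\tau(X)T+f(X)+\epsilon,\qquad T=\mu_T+g_1(X)+\widetilde u, \tag{2}
$$

where $\widetilde u=g_2(X)\widetilde v+v$. The heterogeneity $\tau(X)$ has mean zero, so $\theta$ is the average causal effect. He takes $\mathbb E(\epsilon\mid T,X)=0$. Given $X$, the errors $v$ and $\widetilde v$ are centered and uncorrelated with constant variances, that of $v$ being positive.

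### 4.1 The Infeasible Estimator

The true control $U$ is a fixed function of $(X,T,\widetilde u)$, and hence of $(X,T)$. We let it include every variable that is conditioned on, and write

$$
R=Y-\mathbb E(Y\mid U),\qquad V=T-\mathbb E(T\mid U),\qquad \kappa=\mathbb E(V^2).
$$

We use only the following parts of the original setting.

**Assumption 1 (Sampling and Control)**

1. *The observations $(Y_i,T_i,X_i)$, $i\le n$, are independent and identically distributed.*
2. *$Y$ and $T$ have finite fourth moments.*
3. *The control is valid: $\kappa>0$ and $\mathbb E(RV)=\theta\kappa$.*

The first two parts belong to his Assumption 1. The third says that the regression of $R$ on $V$ is well defined and consistent for $\theta$, which is part of his definition of $U$ (his Equations 11–12).² As in the original, the causal interpretation rests on this property of $U$.

Split the sample, independently of the data, into $\mathcal S_0,\mathcal S_1,\mathcal S_2$ with sizes satisfying $n_k/n\to1/3$. Let $\mathbb P_2$ denote the average over $\mathcal S_2$. The infeasible estimator is

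$$
\widetilde\theta=\frac{\mathbb P_2(RV)}{\mathbb P_2(V^2)}.
$$

Put $e=R-\theta V$, $\psi=Ve/\kappa$, and $\sigma^2=\mathbb E(\psi^2)$. Assumption 1 gives $\mathbb E\psi=0$ and $\sigma^2<\infty$.

² The requirement $\kappa>0$ has content. Conditioning on both $\widetilde u$ and $g_1(X)$ determines $T$ and makes the infeasible estimator $0/0$.

### 4.2 The Feasible Estimator

The treatment error is learned on $\mathcal S_0$ and the control on $\mathcal S_1$. We need not distinguish these stages. Let $\mathcal F$ be generated by the split, the data in $\mathcal S_0\cup\mathcal S_1$, and any independent randomness used in training. Given $\mathcal F$, the predictions $\widehat Y$ and $\widehat T$ are fixed functions of $(X,T)$. Section 6 also allows them to be refitted on $\mathcal S_2$. The feasible estimator is

$$
\widehat\theta=\frac{\mathbb P_2\{(Y-\widehat Y)(T-\widehat T)\}}{\mathbb P_2\{(T-\widehat T)^2\}},
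$$

and the fitting errors are $D_Y=\mathbb E(Y\mid U)-\widehat Y$ and $D_T=\mathbb E(T\mid U)-\widehat T$.

**Assumption 2 (Rate)** *With suprema taken over the range of $(X,T)$,*

$$
\delta_n=\sup|D_Y|+\sup|D_T|=o_p(n^{-1/4}).
$$

This is his Assumption 2. It follows from his four stagewise rates, Equations 42–45, by the triangle inequality.³

Following his Sections 2 and 4.3 and his Appendix B, we call $\widehat\theta$ *semiparametrically efficient* (SPE) if

$$
\sqrt n\,(\widehat\theta-\widetilde\theta)\xrightarrow{p}0\qquad\text{and}\qquad\sqrt{n_2}\,(\widehat\theta-\theta)\rightsquigarrow\mathcal N(0,\sigma^2).
$$

His proof discards its cross terms, at Equations 55–62, on the premise that residuals and fitting errors are uncorrelated given the training data:

$$
\mathbb E(rd\mid\mathcal F)=0\quad\text{for all } r\in\{R,V\},\ d\in\{D_Y,D_T\}. \tag{3}
$$

Here and below, expectations given $\mathcal F$ are over a held-out observation. By iterated expectations, (3) holds whenever the predictions depend on that observation only through $U$, as in the usual case of predictions from $U=X$. Sample splitting alone does not imply it, so we state the result without assuming it.

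**Proposition 1 (Split-Sample Efficiency)** *Under Assumptions 1 and 2,*

$$
\{\kappa+o_p(1)\}(\widehat\theta-\widetilde\theta)=b_n+o_p(n^{-1/2}), \tag{4}
$$

*where*

$$
b_n=\mathbb E\{VD_Y+(R-2\theta V)D_T\mid\mathcal F\}.
$$

*The estimator $\widehat\theta$ is SPE if and only if $\sqrt n\,b_n\xrightarrow{p}0$. In particular, it is SPE under (3).*

**Proof:** *See Appendix B.*

The quantity $b_n$ is the first-order term that Neyman orthogonality is meant to remove (Chernozhukov et al., 2018). The proposition applies equally to binary, count, and continuous treatments.

³ Read literally, his Equation 40 bounds only the average signed error, which would not support his Cauchy–Schwarz step. We give uniform convergence its usual meaning and weaken it to mean square in Section 6.

## 5 Repeated Cross-Fitting and Inference

A single split has asymptotic variance $3\sigma^2/n$. Rotating the roles of the three subsamples removes the factor of three.

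**Proposition 2 (Cross-Fitting, Standard Errors, and the Variance Bound)** *Suppose Assumptions 1 and 2 hold and $\sqrt n\,b_n\xrightarrow{p}0$ for every split and rotation used. Let $\overline\theta$ average the estimates over the three rotations and any fixed number of splits.*

1. *We have $\sqrt n(\overline\theta-\theta)\rightsquigarrow\mathcal N(0,\sigma^2)$, and $\overline\theta$ is within $o_p(n^{-1/2})$ of the full-sample infeasible estimator.*
2. *With $\widehat R=Y-\widehat Y$ and $\widehat V=T-\widehat T$, the robust variance estimate $\mathbb P_2\{\widehat V^2(\widehat R-\widehat\theta\widehat V)^2\}/\{\mathbb P_2(\widehat V^2)\}^2$ is consistent for $\sigma^2$.*
3. *If $\mathbb E(e\mid T,U)=0$ and $\mathbb E(e^2\mid T,U)=\sigma_e^2>0$, then $\sigma^2=\sigma_e^2/\kappa$. This is the semiparametric variance bound for the partially linear regression of $Y$ on $T$ given $U$.*

**Proof:** *See Appendix C.1.*

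The third part connects SPE with efficiency in the sense of a lower bound. Its conditions say that the infeasible regression is correctly specified and has equal error variances, the restriction made in Ratkovic's footnote 10.

## 6 Extensions

Neither uniform convergence nor fixing the predictions before seeing $\mathcal S_2$ is essential.

**Proposition 3 (Mean-Square Rates and Refitting)**

1. *Proposition 1 holds with each supremum in Assumption 2 replaced by $\|D\|_2=\mathbb E(D^2\mid\mathcal F)^{1/2}$.*
2. *Let $\widehat U$ be a finite vector of square-integrable functions of $(X,T)$ determined by $\mathcal F$. Its length may grow with $n$. Suppose $\widehat Y$ and $\widehat T$ are least squares fits on $\widehat U$ computed in $\mathcal S_2$, and that they satisfy Assumption 2. Then Proposition 1 holds, with $b_n$ computed from the population projections of $\mathbb E(Y\mid U)$ and $\mathbb E(T\mid U)$ on $\widehat U$.*

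**Proof:** *See Appendix C.2.*

In the second part, $\widehat\theta$ is the coefficient on $T$ in the regression of $Y$ on $T$ and $\widehat U$, which is the form Ratkovic implements. We do not examine whether his particular learner attains the required rate.

## 7 Two Examples

Both examples use the same data. Let $X=\pm1$ with equal probability, let $T$ be uniform on $[-\sqrt3,\sqrt3]$, and let $\epsilon$ be standard normal, all independent. Set

$$
Y=XT+\epsilon.
$$

This is model (2) with $\theta=0$, $\tau(X)=X$, $f=g_1=g_2=0$, and $\widetilde u=v=T$. It satisfies all of Ratkovic's Assumption 1.

### 7.1 Rates and Splitting Are Not Enough

Take $U=X\widetilde u$, an interaction of the kind used in his Equation 20. The infeasible regression $Y=\theta T+U+\epsilon$ is then exactly specified. Changing the signs of both $X$ and $T$ preserves $U$ and their joint law, so $\mathbb E(T\mid U)=0$. Thus $R=\epsilon$ and $V=T$, and the control is valid.

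Suppose $\widetilde u$ is learned exactly and the learned control is $\widehat U=(X+n^{-1/3})\widetilde u$. Take $\widehat Y=\widehat U$ and $\widehat T=0$. Then $\delta_n=\sqrt3\,n^{-1/3}$, so Assumption 2 holds, as do his four stagewise rates. Yet $Y-\widehat Y=\epsilon-n^{-1/3}T$, and therefore

$$
\widehat\theta=\widetilde\theta-n^{-1/3}.
$$

Hence $\sqrt n\,|\widehat\theta-\theta|\to\infty$ in probability, contrary to the proposition as printed. Regressing $Y$ on $T$ and $\widehat U$ does not help, since $Y=-n^{-1/3}T+\widehat U+\epsilon$. This is an instance of the generated-regressor problem (Pagan, 1984).

### 7.2 Matching the Infeasible Estimator Need Not Minimize Variance

Now take $U=X$ with the exact predictions $\widehat Y=\widehat T=0$. The control is valid and $b_n=0$, so $\widehat\theta$ is SPE, with

$$
\sigma^2=\mathbb E\{T^2(XT+\epsilon)^2\}=\mathbb E(T^4)+1=14/5.
$$

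Compare the estimator that fits a slope within each value of $X$ and averages the two slopes by their sample frequencies. It equals $n^{-1}\sum_i(X_i+T_i\epsilon_i)+o_p(n^{-1/2})$, so its asymptotic variance is $2$. This is the bound of Graham and Pinto (2018, Theorem 1). Without conditions such as those in Proposition 2(3), the infeasible estimator itself can therefore be improved on.

## 8 Conclusion

The split-sample coefficient is a function of three prediction errors, so its first-order theory reduces to the expansion of one square. That expansion also shows what sample splitting accomplishes. Splitting makes the fluctuation of the cross term negligible but leaves its mean in place. The mean vanishes when the predictions are functions of the true control. When they also use the treatment, as learned interactions with the treatment error do, it must be checked.

## A Preliminaries

Conditional bounds give unconditional rates. If $W_n\ge0$ and $\mathbb E(W_n\mid\mathcal F)=o_p(a_n)$ for constants $a_n>0$, then $W_n=o_p(a_n)$. Indeed, for each $t>0$, Markov's inequality and bounded convergence give

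$$
\Pr(W_n>ta_n)\le\mathbb E\min\{1,\ \mathbb E(W_n\mid\mathcal F)/(ta_n)\}\to0.
$$

Taking $W_n$ to be a squared deviation gives the form of Chebyshev's inequality used below. The denominators of our estimators will be seen to converge to positive constants, so their values on the event of a zero denominator are immaterial.

## B Proof of Proposition 1

Let $Z$ be any of $Y+T$, $Y-T$, and $T$, and let $\widehat Z$ be the same combination of $\widehat Y$ and $\widehat T$. Put $r=Z-\mathbb E(Z\mid U)$ and $d=\mathbb E(Z\mid U)-\widehat Z$, so that $|d|\le\delta_n$. Define

$$
L(Z)=\mathbb P_2(r^2),\qquad \widehat L(Z)=\mathbb P_2\{(r+d)^2\},\qquad \Delta(Z)=\widehat L(Z)-L(Z).
$$

**Lemma 1 (Held-Out Error)** $\ \Delta(Z)=2\,\mathbb E(rd\mid\mathcal F)+o_p(n^{-1/2})$.

*Proof.* We have $\Delta(Z)=2\,\mathbb P_2(rd)+\mathbb P_2(d^2)$, and the last term is at most $\delta_n^2=o_p(n^{-1/2})$. Given $\mathcal F$, the average $\mathbb P_2(rd)$ has independent, identically distributed terms. Its conditional mean is $\mathbb E(rd\mid\mathcal F)$, and its conditional variance is at most $\delta_n^2\,\mathbb E(r^2)/n_2=o_p(n^{-1})$. Chebyshev's inequality gives the claim. ∎

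*Proof of Proposition 1.* Since $\mathbb P_2(V^2)\xrightarrow{p}\kappa$ and $Ve$ is centered with finite variance,

$$
\widetilde\theta-\theta=\frac{\mathbb P_2(Ve)}{\mathbb P_2(V^2)}=\mathbb P_2\psi+o_p(n^{-1/2}). \tag{5}
$$

The central limit theorem then gives $\sqrt{n_2}(\widetilde\theta-\theta)\rightsquigarrow\mathcal N(0,\sigma^2)$.

Identity (1) also holds for $\widetilde\theta$, with $L$ in place of $\widehat L$. Clearing denominators and subtracting,

$$
4\widehat L(T)\,(\widehat\theta-\widetilde\theta)=\Delta(Y+T)-\Delta(Y-T)-4\widetilde\theta\,\Delta(T). \tag{6}
$$

Lemma 1 and the bound $|\mathbb E(VD_T\mid\mathcal F)|\le\sqrt\kappa\,\delta_n$ give $\Delta(T)=o_p(1)$, so $\widehat L(T)\xrightarrow{p}\kappa$. Under (3), Lemma 1 makes every term on the right of (6) $o_p(n^{-1/2})$, and $\widehat\theta$ is SPE.

In general, $(\widetilde\theta-\theta)\Delta(T)=o_p(n^{-1/2})$. By Lemma 1, the right side of (6) is therefore within $o_p(n^{-1/2})$ of

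$$
2\,\mathbb E\{(R+V)(D_Y+D_T)-(R-V)(D_Y-D_T)-4\theta VD_T\mid\mathcal F\}=4b_n.
$$

This is (4). Since $\kappa>0$, it shows that $\sqrt n(\widehat\theta-\widetilde\theta)\xrightarrow{p}0$ exactly when $\sqrt n\,b_n\xrightarrow{p}0$. In that case $\widehat\theta$ shares the normal limit of $\widetilde\theta$. ∎

## C Proofs of the Further Results

### C.1 Proof of Proposition 2

*Part 1.* Let $\mathbb P_k$ denote the average over $\mathcal S_k$. By (4) and (5), the estimate evaluated on $\mathcal S_k$ is $\theta+\mathbb P_k\psi+o_p(n^{-1/2})$. Moreover,

$$
\frac13\sum_{k=0}^2\mathbb P_k\psi-\frac1n\sum_{i=1}^n\psi_i=\sum_{k=0}^2\Big(\frac13-\frac{n_k}{n}\Big)\mathbb P_k\psi=o_p(n^{-1/2}).
$$

Each split therefore yields $\theta+n^{-1}\sum_i\psi_i+o_p(n^{-1/2})$, and so does an average over a fixed number of splits. The full-sample infeasible estimator has the same expansion, by the argument for (5).

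*Part 2.* Put $\eta_n=\delta_n+|\widehat\theta-\theta|=o_p(1)$. When $\eta_n\le1$,

$$
|\widehat V(\widehat R-\widehat\theta\widehat V)-Ve|\le C\eta_n(1+R^2+V^2),
$$

where $C$ depends only on $\theta$. Since $R$ and $V$ have fourth moments, the root mean square of this difference over $\mathcal S_2$ is $o_p(1)$. By the triangle inequality and the law of large numbers, the numerator of the variance estimate converges to $\mathbb E(V^2e^2)$. Its denominator converges to $\kappa^2$.

*Part 3.* As $V$ is a function of $(T,U)$, we have $\mathbb E(V^2e^2)=\kappa\sigma_e^2$, so $\sigma^2=\sigma_e^2/\kappa$. In the model $\mathbb E(Y\mid T,U)=\theta T+h(U)$ with $h$ unrestricted, the variance bound at a law with constant conditional variance $\sigma_e^2$ is $\sigma_e^2/\mathbb E\{\operatorname{Var}(T\mid U)\}$ (Chamberlain, 1992). This equals $\sigma_e^2/\kappa$.

For normal errors the bound can be read off directly. The submodel $Y=\mathbb E(Y\mid U)+tV+e$, in which only $t$ is unknown, has score $Ve/\sigma_e^2$ at $t=\theta$ and information $\kappa/\sigma_e^2$. ∎

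### C.2 Proof of Proposition 3

*Part 1.* Only Lemma 1 used the supremum. We now have $\|d\|_2\le\delta_n$, so Markov's inequality gives $\mathbb P_2(d^2)=o_p(n^{-1/2})$. For the cross term we balance fourth moments against the $n^{-1/4}$ rate, as Shah and Peters (2020) do in discussing their Theorem 6.

Work conditionally on $\mathcal F$, with sums over $\mathcal S_2$. Let $\xi_i=r_id_i$, let $\xi_i'$ be independent copies, and let $s_i$ be independent random signs. The standard symmetrization argument gives

$$
\mathbb E\Big|\sum(\xi_i-\mathbb E\xi_i)\Big|\le\mathbb E\Big|\sum s_i(\xi_i-\xi_i')\Big|\le2\,\mathbb E\Big|\sum s_i\xi_i\Big|\le2\,\mathbb E\Big(\sum\xi_i^2\Big)^{1/2}.
$$

The first step uses Jensen's inequality and the symmetry of $\xi_i-\xi_i'$, and the last uses Jensen's inequality over the signs.

Since $\sum\xi_i^2\le(\sum r_i^4)^{1/2}\sum d_i^2$, the Cauchy–Schwarz and Jensen inequalities bound the right side by $2(n_2\,\mathbb Er^4)^{1/4}n_2^{1/2}\delta_n$. After division by $n_2$, this is $o_p(n^{-1/2})$. Markov's inequality gives Lemma 1.

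*Part 2.* Given $\mathcal F$, let $Z^\circ$ be the population projection of $\mathbb E(Z\mid U)$ on the span of $\widehat U$, and put $d^\circ=\mathbb E(Z\mid U)-Z^\circ$. This prediction is linear in $Z$ and is determined by $\mathcal F$. The refitted function $\widehat Z$ lies in the same span, so $\|d^\circ\|_2\le\sup|d|\le\delta_n$. Part 1 therefore applies to $Z^\circ$.

In $\mathcal S_2$, the least squares residual $Z-\widehat Z$ is orthogonal to $\widehat Z-Z^\circ$. Hence

$$
0\le\mathbb P_2\{(Z-Z^\circ)^2\}-\widehat L(Z)=\mathbb P_2\{(d^\circ-d)^2\}\le2\,\mathbb P_2\{(d^\circ)^2\}+2\delta_n^2=o_p(n^{-1/2}).
$$

Lemma 1 thus holds for the refitted predictions, with $d^\circ$ in place of $d$ on its right side. The rest of Appendix B applies unchanged. ∎
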